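# Rejection Sampling with a Private Runtime: Instance-Optimal Black-Box Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of iterations of a rejection sampler can reveal private information. Awan and Rao hide it by slowing every database to the speed of the worst one, and leave open how to make it differentially private (DP) instead. We determine the cost of doing so for the exponential mechanism with an unnormalized log-density that has sensitivity $\gamma$ and a known upper bound. For every $a\ge0$ we give an exact sampler whose output and number of iterations are jointly $(2+a)\gamma$-DP, with no bound on the worst-case acceptance probability. In particular, the runtime can be released within the standard $2\gamma$ guarantee for the output alone. We then prove matching lower bounds for black-box samplers that have a fixed nonatomic proposal and must work for all such targets. On every target, our expected runtime is within a factor of 9 of that of any exact sampler with the same privacy. For $N$ samples, the factor tends to 1. For one sample, the optimal expected runtime on the hardest target with acceptance probability $p$ is infinite at $a=0$. It has order $p^{-(2-a)}$ for $0<a<1$, order $p^{-1}\log(e/p)$ at $a=1$, and order $p^{-1}$ for $a>1$. We also give bounds for approximate samplers, approximate DP and monotone utilities.

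## 1. Introduction

The exponential mechanism (McSherry and Talwar, 2007) releases a draw from a density proportional to $\exp(g_D(x))$, where $g_D$ depends on the database $D$. If one individual can change $g_D$ by at most $\gamma$, then the draw is $2\gamma$-DP. An analyst who submits a query also sees how long the answer takes, and this guarantee says nothing about that channel (Haeberlen et al., 2011).

Awan and Rao (2023) studied the problem for rejection samplers. They showed that the usual sampler fails $\epsilon$-DP for every finite $\epsilon$ once two adjacent databases have different acceptance probabilities. Their remedies give the runtime the same distribution on all databases. This requires worst-case information, and it makes each database as slow as the worst one, which can be exponentially slower in the database size (Example 17). They close by asking for mechanisms that privatize the runtime instead. The obstacle they identify is that a runtime can be increased but not decreased.

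In this paper we give such a mechanism and show that, among black-box samplers, it cannot be improved by more than a constant factor on any target. An accepted point of a rejection sampler is uniform under the graph of the target, and its height is normally discarded. We use that height to decide how long to wait.

**Contributions** We assume that $g_D\le0$ and that the mass of the envelope does not depend on $D$, and we measure time in iterations. For any $a\ge0$, Algorithm 1 returns $N$ exact independent samples, and the samples and runtime are jointly $(2N+a)\gamma$-DP (Theorem 4). It needs no squeeze function, normalizing constant or worst-case acceptance probability.

Our main lower bound (Theorem 11) concerns a fixed nonatomic proposal $\mu$. It applies to every exact sampler that accesses $f=\exp(g_D)$ only through evaluations and is jointly $(2N+a)\gamma$-DP over all targets $0<f\le1$. On each target, such a sampler has expected runtime at least $c_N$ times that of Algorithm 1. Here $c_N\ge1/9$ and $c_N\to1$, and $c_N$ does not depend on $f$, $\gamma$ or $a$. Table 1 shows the resulting tradeoff for one sample. A bounded slowdown over plain rejection sampling is possible exactly when the privacy budget grows by more than one half.

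| Joint privacy $(2+a)\gamma$ | Optimal expected runtime on $f$ | Largest value given $p$ |
|---|---|---|
| $a=0$ | infinite, although the runtime is almost surely finite | infinite |
| $0<a<1$ | $p^{-2}\int f^a\,d\mu$ | $p^{-(2-a)}$ |
| $a=1$ | $p^{-2}\int f\log(e/f)\,d\mu$ | $p^{-1}\log(e/p)$ |
| $a>1$ | $p^{-1}$ | $p^{-1}$ |

*Table 1: The cost of one sample in the black-box model of Definition 9, where $p=\int f\,d\mu$. Entries are exact up to factors that depend only on $a$ and $\gamma$.*

In the same model, Table 1 is unchanged if the output may have total variation error $1/10$ (Theorem 13). Under $(2\gamma,\delta)$-DP, the optimal expected runtime for one sample from a fixed target has order $p^{-2}\log(1/\delta)$ as $\delta\to0$ (Corollary 14). For monotone utilities, one output costs only $\gamma$. In that case the runtime cannot be released for free, and a finite mean requires a budget above $2\gamma$ (Theorem 15).

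**Related work** Joint privacy of output and runtime was formalized by Ben Dov et al. (2023) and Ratliff and Vadhan (2024). The general conversions to pure joint privacy (Ben Dov et al., 2023; Ratliff and Vadhan, 2025) increase the privacy parameter and perturb the output distribution.

The closest upper bound comes from private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022). Cohen et al. (2023, Theorem 2) draw a hidden pass probability with distribution function $y^a$, where $a>0$, and run each of a sequence of $\gamma$-DP tests with that probability. They show that the transcript up to the $N$th success is $(2N+a)\gamma$-DP. This applies to accept/reject tests, after halving the acceptance probabilities so that each test is $\gamma$-DP. It already gives the upper bound in the last row of Table 1. However, its expected runtime is infinite on every target when $a\le1$, and it does not allow $a=0$.

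The variable $Y_0$ in Algorithm 1 is their pass probability, and our change of variables extends their coupling. Ghazi et al. (2025) use a discrete version of the pass probability. Thinning acceptances in order to slow a sampler appears in Awan and Rao (2023). Our new ingredient is the use of the accepted heights, which gives the first three rows of Table 1.

Our lower bounds combine two familiar devices: packing through group privacy (Hardt and Talwar, 2010), and hiding mass where an algorithm has not looked (e.g., Chewi et al., 2022). Talwar (2024) proves worst-case tradeoffs between privacy, computation and failure probability for private repetition. To our knowledge, bounds that match on every target were not known for sampling with a private runtime.

## 2. Background and notation

We write $\mathrm{NB}(N,w)$ for the number of Bernoulli$(w)$ trials needed to obtain $N$ successes. Its mean is $N/w$ and its pmf is $\binom{t-1}{N-1}w^N(1-w)^{t-N}$ for $t\ge N$. We set $\mathrm{Geom}(w)=\mathrm{NB}(1,w)$. Throughout, $\gamma>0$ and $\lambda=e^\gamma$.

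### 2.1 Differential privacy

**Definition 1 (Joint DP: Dwork et al., 2006; Ben Dov et al., 2023).** An algorithm with output $X$ and runtime $T$ is *jointly $(\epsilon,\delta)$-DP* if
$$P_D((X,T)\in E)\le e^\epsilon P_{D'}((X,T)\in E)+\delta$$
for all adjacent inputs $D,D'$ and all measurable $E$. When $\delta=0$ we say *jointly $\epsilon$-DP*.

Suppose that $D$ and $D'$ are joined by $k$ adjacent steps. Applying the definition $k$ times gives the group privacy bound
$$P_D((X,T)\in E)\ \ge\ e^{-k\epsilon}P_{D'}((X,T)\in E)-\frac{\delta}{e^\epsilon-1}.\tag{1}$$

### 2.2 Exponential mechanism

Let $\mu$ be a $\sigma$-finite base measure on a space $\mathscr X$. A *target* is an integrable function $f:\mathscr X\to(0,1]$, and $\pi_f$ is the distribution with $\mu$-density proportional to $f$. Two targets are *adjacent* if
$$f/\lambda\le f'\le\lambda f.$$
If $g_D\le0$ has sensitivity $\gamma$, then adjacent databases give adjacent targets $f_D=\exp(g_D)$. A utility with any known data-independent upper bound can be shifted to this form.

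Releasing $N$ independent draws from $\pi_f$ is $2N\gamma$-DP. For a nonatomic probability measure $\mu$, this is tight over the class of all targets. Indeed, let $(f,f')$ equal $(1/\lambda,1)$ on a set $B$ and $(1,1/\lambda)$ elsewhere. The likelihood ratio on $B^N$ tends to $\lambda^{2N}$ as $\mu(B)\to0$.

### 2.3 Rejection sampling

Suppose that $f\le cU$ for a probability density $U$. One iteration of rejection sampling draws $Z\sim U$ and $Y\sim\mathrm{Unif}(0,cU(Z))$, and accepts if $Y\le f(Z)$. The acceptance probability is $p=c^{-1}\int f\,d\mu$. The accepted pairs are i.i.d. with density
$$\frac{1}{cp}\,\mathbf 1\{0<y\le f(x)\}\tag{2}$$
with respect to $\mu(dx)\,dy$. The gaps between acceptances are i.i.d. $\mathrm{Geom}(p)$, and they are independent of the accepted pairs.

**Assumption 2.** Adjacent databases give adjacent targets, and $f_D\le cU_D$ for all $D$. The proposal $U_D$ may depend on $D$, but the constant $c$ does not. The adversary observes the published samples and the number of iterations.

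The last sentence is the timing model of Awan and Rao (2023). Constants $c_D$ that vary with $D$ can be replaced by a common upper bound. The simplest case is a *fixed proposal*, where $\mu$ is a probability measure, $U_D\equiv1$ and $c=1$. Then $p=\int f\,d\mu$.

## 3. A rejection sampler with private runtime

In this section we describe the sampler and prove its privacy guarantee. It publishes the first $N$ accepted points, but only after a random number of further acceptances. Low accepted heights lead to a long wait.

For $y>0$, let $r(y)$ be the smallest integer power of $\lambda$ that is at least $y$. Then
$$y\le r(y)<\lambda y,\qquad r(\lambda y)=\lambda r(y),\qquad r(y)\le1\ \text{ for }y\le1.$$

**Algorithm 1: Rejection sampling with a height-based wait**

INPUT: $f$, $U$ and $c$ with $f\le\min\{1,cU\}$; parameters $\gamma>0$, $a\ge0$ and $N\ge1$.

1. Draw $Y_0\in[0,1]$ with $P(Y_0\le y)=y^a$. If $a=0$, set $Y_0=0$.
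2. Run the rejection sampler until it has accepted $N$ pairs $(X_1,Y_1),\dots,(X_N,Y_N)$.
3. Set $W=r(\max\{Y_0,Y_1,\dots,Y_N\})$ and draw $K\sim\mathrm{NB}(N,W)$.
4. Continue the rejection sampler until it has made $K$ acceptances in total.

OUTPUT: $X=(X_1,\dots,X_N)$.

We write $T^*$ for the total number of iterations. Steps 1 and 3 occur once in every run. The variable $K$ can be drawn by inversion, as a sum of $N$ geometric variables.

**Lemma 3.** *Algorithm 1 stops almost surely, and $X\sim\pi_f^N$. Given $(X,Y_0,\dots,Y_N)$, the runtime $T^*$ is distributed as $\mathrm{NB}(N,pW)$.*

**Proof.** The law of $X$ follows from (2), and $W>0$ almost surely. Given the stated variables, $T^*$ is a sum of $K$ independent $\mathrm{Geom}(p)$ gaps, where $K\sim\mathrm{NB}(N,W)$ is independent of the gaps. Now take a Bernoulli$(p)$ sequence and mark each success independently with probability $W$. The time of the $N$th marked success has exactly this description, and its law is $\mathrm{NB}(N,pW)$. ∎

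**Theorem 4.** *Under Assumption 2, Algorithm 1 is jointly $(2N+a)\gamma$-DP for every $a\ge0$ and $N\ge1$.*

**Proof.** Let $\nu_a$ be the measure on $[0,\infty)$ with $\nu_a([0,y])=y^a$ for all $y>0$, so that $\nu_0$ is a unit mass at zero. Let $\sigma$ be the product of $\nu_a$ and Lebesgue measure on $(0,\infty)^N$. Then $\sigma(\lambda E)=\lambda^{N+a}\sigma(E)$. For $y=(y_0,\dots,y_N)$ and $x\in\mathscr X^N$, put
$$w(y)=r\big(\max_j y_j\big),\qquad Q_f(x)=[0,1]\times\prod_{j=1}^N(0,f(x_j)].$$
By (2) and Lemma 3, the joint density of $(X,T^*)$ with respect to $\mu^N$ and counting measure is
$$J_f(x,t)=b_t\int_{Q_f(x)}w(y)^N\,\big(1-p\,w(y)\big)^{t-N}\,\sigma(dy),\qquad b_t=c^{-N}\binom{t-1}{N-1}.\tag{3}$$
The factor $p^{-N}$ from (2) has cancelled the factor $p^N$ in the negative binomial pmf.

Let $f'$ be an adjacent target, with acceptance probability $p'$. Then $Q_{f'}(x)\subset\lambda Q_f(x)$ and $p'\ge p/\lambda$. On $Q_{f'}(x)$ we have $0\le1-p'w\le1-pw/\lambda$. On all of $\lambda Q_f(x)$ we have $w\le\lambda$, so $1-pw/\lambda\ge0$ there. It follows that
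$$J_{f'}(x,t)\le b_t\int_{\lambda Q_f(x)}w(y)^N\Big(1-\frac{p\,w(y)}{\lambda}\Big)^{t-N}\sigma(dy).$$
Substitute $y=\lambda z$ and use $w(\lambda z)=\lambda w(z)$. The right side becomes $\lambda^{N+a}\lambda^NJ_f(x,t)$. Thus $J_{f'}\le e^{(2N+a)\gamma}J_f$ everywhere. ∎

**Remark 5.** To see why no extra budget is needed, take $N=c=1$ and $a=0$, and ignore the rounding. Then (3) becomes $\int_0^{f(x)}y(1-py)^{t-1}dy$. This equals $f(x)^2/2$ at $t=1$ and is asymptotic to $(pt)^{-2}$ for large $t$. The output density $f(x)/p$ spends $\gamma$ on its numerator and $\gamma$ on its denominator. The joint density spends all of $2\gamma$ on $f(x)$ at early times, and all of it on $p$ at late times.

Theorem 4 concerns the pure DP parameter. The runtime still carries information, and we do not claim that finer privacy guarantees for the output are preserved.

### 3.1 Runtime of the sampler

The cost of Algorithm 1 is governed by the function
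$$S_f(u)=u^{-a}\left(\frac{\int\min\{f,1/u\}\,d\mu}{\int f\,d\mu}\right)^{N},\qquad u\ge1.\tag{4}$$
The same function will appear in the lower bounds.

**Proposition 6.** *The expected runtime of Algorithm 1 is*
$$\mathbb E_fT^*=\frac Np\Big(1+\sum_{k\ge1}(\lambda^k-\lambda^{k-1})\,S_f(\lambda^k)\Big).\tag{5}$$
*With $I_f=1+\int_1^\infty S_f(u)\,du$, it lies between $NI_f/(\lambda p)$ and $NI_f/p$.*

**Proof.** Let $Y^*=\max_{0\le j\le N}Y_j$. By (2) and independence, $P(Y^*\le1/u)=S_f(u)$, so $\mathbb E[1/Y^*]=I_f$. The variable $1/W$ takes values in $\{1,\lambda,\lambda^2,\dots\}$, and $1/W\ge\lambda^k$ exactly when $Y^*\le\lambda^{-k}$. Lemma 3 gives $\mathbb E_fT^*=(N/p)\,\mathbb E[1/W]$, which is (5). The last claim follows from $Y^*\le W<\lambda Y^*$. ∎

**Corollary 7.** *Let $N=1$ and $X\sim\pi_f$.*

1. *If $a=0$, then $I_f=\infty$. With a fixed proposal, $P_f(T^*>t)\le1/(p^2t)$ for all $t>0$.*
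2. *If $0<a<1$, then $\dfrac1a\,\mathbb E[f(X)^{a-1}]\le I_f\le\dfrac1{a(1-a)}\,\mathbb E[f(X)^{a-1}]$.*
3. *If $a=1$, then $I_f=2+\mathbb E\log(1/f(X))$.*
4. *If $a>1$, then $1\le I_f\le a/(a-1)$.*

*With a fixed proposal, $\mathbb E[f(X)^{a-1}]=p^{-1}\int f^a\,d\mu\le p^{a-1}$ for $0<a<1$, and $\mathbb E\log(1/f(X))\le\log(1/p)$. Both bounds are equalities when $f$ is constant.*

**Proof.** We have $I_f=\mathbb E\,\psi(f(X))$, where
$$\psi(y)=1+\int_1^{1/y}u^{-a}\,du+\frac1y\int_{1/y}^\infty u^{-a-1}\,du.$$
This is infinite for $a=0$ and equals $2+\log(1/y)$ for $a=1$. For $0<a<1$,
$$\psi(y)=1+\frac{y^{a-1}-1}{1-a}+\frac{y^{a-1}}a,$$
which gives part 2. Part 4 follows from $S_f(u)\le u^{-a}$.

With a fixed proposal, $Y_1$ has density at most $1/p$ on $(0,1]$. Since $W\ge Y_1$,
$$P_f(T^*>t)\le\frac1p\int_0^1(1-py)^{\lfloor t\rfloor}\,dy\le\frac1{p^2t}.$$
The final claims are Jensen's inequality for the concave functions $y^a$ and $y\log(1/y)$. ∎

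**Remark 8.** At $a=0$, the infinite mean is special to a single sample. With a fixed proposal, $S_f(u)\le\min\{1,(pu)^{-N}\}$, so $I_f\le N/((N-1)p)$ for $N\ge2$. Two or more samples can therefore be released together with their runtime at the standard cost $2N\gamma$, in finite expected time.

## 4. Lower bounds on the runtime

In this section we show that the wait in Algorithm 1 is necessary. Throughout, $\mu$ is a nonatomic probability measure, $\mathscr F$ is the set of all measurable $f:\mathscr X\to(0,1]$, and $p_f=\int f\,d\mu$.

**Definition 9 (Black-box sampler).** A *black-box sampler* is a randomized algorithm that accesses $f\in\mathscr F$ only by evaluating it at adaptively chosen points. It publishes $X\in\mathscr X^N$ at an almost surely finite time $T$. The pair $(X,T)$ is determined by the random seed and the values returned. The time $T$ is at least the number of evaluations, and every published point has been evaluated.

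The sampler has *error $\tau$* if, for every $f\in\mathscr F$, the law of $X$ is within $\tau$ of $\pi_f^N$ in total variation. It is *exact* if $\tau=0$. Privacy is required for all adjacent pairs in $\mathscr F$.

Such a sampler may query anywhere, compute for free and add any delay. One that publishes unevaluated points can be put in this form by adding $N$ to its runtime, which does not affect privacy. Algorithm 1 with a fixed proposal is an exact black-box sampler.

The following lemma does not involve privacy. For an exact sampler, it shows that the runtime is unlikely to be much below $N/p_f$, even conditionally on a rare output.

**Lemma 10.** *For a black-box sampler with error $\tau$, every $f\in\mathscr F$, every measurable $A\subset\mathscr X^N$ and every $s>0$,*
$$\mathbb E_f\big[e^{-sT}\mathbf 1\{X\in A\}\big]\le\tau+\pi_f^N(A)\Big(\frac{p_f}{p_f+s}\Big)^N.$$

**Proof.** Write $p=p_f$ and $q=1-e^{-s}$. Partition $\mathscr X$ into $m$ cells of measure $1/m$. Form a random set $H$ by including each cell with probability $q$, independently of the other cells and of the seed. Let $f_H$ equal 1 on $H$ and $f$ elsewhere, and put $p_H=\int f_H\,d\mu$.

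Fix the seed. The run on $f$ evaluates points in at most $T$ cells, so it misses $H$ with probability at least $(1-q)^T=e^{-sT}$. When it misses $H$, the run on $f_H$ is identical, and no published point lies in $H$. Therefore
$$\begin{aligned}
\mathbb E_f\big[e^{-sT}\mathbf 1\{X\in A\}\big]&\le\mathbb E_H\,P_{f_H}\big(X\in A\cap(H^c)^N\big)\\
&\le\tau+\mathbb E_H\Big[p_H^{-N}\int_A\prod_{j=1}^Nf(x_j)\mathbf 1\{x_j\notin H\}\,d\mu^N\Big].
\end{aligned}$$
The variable $p_H$ is at least $p$, has mean $\bar p=p(1-q)+q$, and has variance at most $1/m$. The integral is at most 1. So replacing $p_H^{-N}$ by $\bar p^{-N}$ changes the expectation by $o(1)$ as $m\to\infty$.

Outside a set of $\mu^N$-measure at most $N^2/m$, the points $x_j$ lie in distinct cells. They then all avoid $H$ with probability $(1-q)^N$. Letting $m\to\infty$ gives the bound $\tau+\pi_f^N(A)\,(p(1-q)/\bar p)^N$. Finally,
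$$\frac{p(1-q)}{\bar p}=\frac p{p+e^s-1}\le\frac p{p+s}.\qquad∎$$

### 4.1 Exact samplers

We compare $f$ with targets that are raised on a small set and lowered elsewhere. These targets are slow by Lemma 10. Group privacy then forces part of that slowness back onto $f$, once for each choice of the small set.

**Theorem 11.** *Let $a\ge0$, and consider an exact black-box sampler that is jointly $(2N+a)\gamma$-DP. For every $f\in\mathscr F$, every $\theta\in(0,1)$ and every integer $k\ge0$,*
$$P_f\Big(T\ge\frac{\theta N\lambda^k}{p_f}\Big)\ \ge\ \big(1-(\theta e^{1-\theta})^N\big)\,S_f(\lambda^k).\tag{6}$$
*Consequently, for every $f\in\mathscr F$,*
$$\mathbb E_fT\ge c_N\,\mathbb E_fT^*,\qquad c_N=\sup_{0<\theta<1}\theta\big(1-(\theta e^{1-\theta})^N\big).$$
*Moreover, $c_N\ge1/9$ and $c_N\ge1-(1+\sqrt{\log N})/\sqrt N$.*

**Proof.** Put $\beta=(\theta e^{1-\theta})^N$. For any $h\in\mathscr F$, apply Lemma 10 with $s=p_h(1/\theta-1)$. Markov's inequality gives $P_h(X\in A,\,T\le\theta N/p_h)\le\beta\,\pi_h^N(A)$. By exactness,
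$$P_h\big(X\in A,\ T>\theta N/p_h\big)\ge(1-\beta)\,\pi_h^N(A).\tag{7}$$

Write $p=p_f$, $\Lambda=\lambda^k$ and $f^+=\min\{1,\Lambda f\}$. Partition $\mathscr X$ into cells $C_1,\dots,C_m$ of measure $1/m$. For each $i\in\{1,\dots,m\}^N$, define
$$A_i=C_{i_1}\times\dots\times C_{i_N},\qquad h_i=\begin{cases}f^+&\text{on }C_{i_1}\cup\dots\cup C_{i_N},\\ f/\Lambda&\text{elsewhere.}\end{cases}$$
Then $p_{h_i}\le\rho_m$, where $\rho_m=p/\Lambda+N/m$.

If $k=0$, then $h_i=f$. If $k\ge1$, then $f/\Lambda\le h_i\le\Lambda f$, so the targets $f^{1-j/k}h_i^{j/k}$ for $j=0,\dots,k$ join $f$ to $h_i$ in $k$ adjacent steps. In both cases, (1) and (7) give
$$P_f\big(X\in A_i,\ T>\theta N/\rho_m\big)\ge\Lambda^{-(2N+a)}\,\frac{1-\beta}{\rho_m^N}\int_{A_i}\prod_{j=1}^Nf^+(x_j)\,d\mu^N.$$
The sets $A_i$ partition $\mathscr X^N$. Summing over $i$ yields
$$P_f\big(T>\theta N/\rho_m\big)\ge(1-\beta)\,\Lambda^{-a}\left(\frac{\int f^+\,d\mu}{\Lambda^2\rho_m}\right)^N.$$
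As $m\to\infty$, the events on the left decrease to $\{T\ge\theta N\Lambda/p\}$. Since $f^+/\Lambda=\min\{f,1/\Lambda\}$, the right side tends to $(1-\beta)S_f(\Lambda)$. This proves (6).

Now put $t_k=\theta N\lambda^k/p$. By (5), (6) and $S_f(1)=1$,
$$\mathbb E_fT\ge t_0P_f(T\ge t_0)+\sum_{k\ge1}(t_k-t_{k-1})P_f(T\ge t_k)\ge\theta(1-\beta)\,\mathbb E_fT^*.$$
For $\theta=1/4$ we have $\beta\le e^{3/4}/4<0.53$, so $c_N>1/9$. For $N\ge2$, take $\theta=1-\sqrt{(\log N)/N}$. The inequality $\log\theta+1-\theta\le-(1-\theta)^2/2$ gives $\beta\le N^{-1/2}$, and the last bound follows. That bound is trivial for $N=1$. ∎

Theorem 11, Proposition 6 and Corollary 7 together prove Table 1. When $N=1$ and $a=0$, all means are infinite, but the tails can still be compared. In this case
$$\lambda^kS_f(\lambda^k)=\frac1{p_f}\int\min\{\lambda^kf,1\}\,d\mu\ \longrightarrow\ \frac1{p_f}\qquad\text{as }k\to\infty.\tag{8}$$
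So (6) with $\theta=1/4$ gives $\limsup_{t\to\infty}tP_f(T\ge t)\ge1/(9p_f^2)$. This matches part 1 of Corollary 7 within a factor of 9.

**Remark 12 (Worst-case information).** The proof of (6) uses only targets between $f/\lambda^k$ and 1. Hence (6) also holds for a sampler that need only work on those targets. This includes a sampler that knows a lower bound $\alpha_0\le p_f/\lambda^k$ on all acceptance probabilities, or a common squeeze function below $f/\lambda^k$. For instance, take $N=1$ and $f\equiv p=\lambda^{-k}$. Then $S_f(\lambda^k)=p^a$, so $\mathbb E_fT\ge p^{-(2-a)}/9$ even if all targets are promised to be at least $p^2$.

Such a class arises from an ordinary mechanism. Let each of $n\ge2$ individuals contribute a measurable loss $\ell_i:\mathscr X\to[0,1]$, and set $g_D=-\gamma\sum_i\ell_i$. The resulting targets are exactly those with $e^{-\gamma n}\le f\le1$. Any two adjacent ones come from databases that differ in one entry. To see this, call their total losses $L$ and $L'$, divide $\min\{L,L',n-1\}$ equally among the first $n-1$ individuals, and give the remainder to the last.

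### 4.2 Approximate samplers and approximate DP

One might suspect that exactness is responsible for the cost in Table 1. The next result shows that it accounts for at most a constant factor.

**Theorem 13.** *Let $N=1$, $a\ge0$ and $\epsilon=(2+a)\gamma$. Consider a black-box sampler with error $1/10$ that is jointly $(\epsilon,\delta)$-DP. For every $f\in\mathscr F$ and every integer $k\ge0$ with $\delta\le(e^\epsilon-1)e^{-k\epsilon}/20$,*
$$P_f\Big(T>\frac{\lambda^k}{50p_f}\Big)\ge\frac{S_f(\lambda^k)}{40}.$$
*In particular, if $\delta=0$, then $\mathbb E_fT\ge\mathbb E_fT^*/2000$.*

**Proof.** For any $h\in\mathscr F$, Lemma 10 with $A=\mathscr X$ and $s=9p_h$ gives $\mathbb E_he^{-9p_hT}\le1/5$. Hence
$$P_h\big(T\le1/(25p_h)\big)\le e^{9/25}/5<3/10.$$

Define $p$, $\Lambda$ and $f^+$ as in the previous proof, and let $m=\lfloor\Lambda p^{-1}\int f^+d\mu\rfloor$. The quantity inside the floor equals $\Lambda^{2+a}S_f(\Lambda)$ and is at least 1. So $m\ge\Lambda^{2+a}S_f(\Lambda)/2$.

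Since $\mu$ is nonatomic, there are disjoint sets $B_1,\dots,B_m$ with $\int_{B_i}f^+d\mu=p/\Lambda$. Let $h_i$ equal $f^+$ on $B_i$ and $f/\Lambda$ elsewhere. Then $p_{h_i}\le2p/\Lambda$ and $\pi_{h_i}(B_i)\ge1/2$. With $t=\Lambda/(50p)\le1/(25p_{h_i})$, we get
$$P_{h_i}(X\in B_i,\ T>t)\ge\frac12-\frac1{10}-\frac3{10}=\frac1{10}.$$
As before, $h_i$ is joined to $f$ in $k$ steps. By (1) and the condition on $\delta$,
$$P_f(X\in B_i,\ T>t)\ge\Lambda^{-(2+a)}/20.$$
Summing over $i$ proves the tail bound. Summing the tail bounds over $k$, as in Theorem 11, proves the last claim. ∎

A positive $\delta$ allows a finite mean without increasing $\epsilon$. We can identify its order on every target.

**Corollary 14.** *Let $N=1$. For every $\delta\in(0,1)$, there is an exact black-box sampler that is jointly $(2\gamma,\delta)$-DP and satisfies*
$$\mathbb E_fT\le\frac1{p_f^2}\Big(1+\log\frac{1+e^{2\gamma}}\delta\Big)\qquad\text{for all }f\in\mathscr F.$$
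*Conversely, for each $\delta$, let $T_\delta$ be the runtime of a jointly $(2\gamma,\delta)$-DP black-box sampler with error $1/10$. Then for every fixed $f\in\mathscr F$,*
$$\liminf_{\delta\to0}\frac{\mathbb E_fT_\delta}{\log(1/\delta)}\ge\frac{1-e^{-\gamma}}{4000\,\gamma\,p_f^2}.$$

**Proof.** Put $\delta'=\delta/(1+e^{2\gamma})$. Run Algorithm 1 with $a=0$, but use $W=r(\max\{Y_1,\delta'f(X_1)\})$. The ratio $Y_1/f(X_1)$ is uniform on $(0,1)$ and independent of $X_1$. So on every target, the change moves the law of $(X,T)$ by at most $\delta'$ in total variation. By Theorem 4, the new sampler is jointly $(2\gamma,(1+e^{2\gamma})\delta')$-DP. Its expected runtime is $\mathbb E[1/W]/p_f$, and
$$\mathbb E[1/W]\le\mathbb E[1/f(X_1)]\,\big(1+\log(1/\delta')\big)=\big(1+\log(1/\delta')\big)/p_f.$$

For the converse, Theorem 13 with $a=0$ applies to all $k\le k_\delta$, where $k_\delta\sim\log(1/\delta)/(2\gamma)$. Summing these tail bounds gives
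$$\mathbb E_fT_\delta\ge\frac{1-1/\lambda}{2000\,p_f}\sum_{k=1}^{k_\delta}\lambda^kS_f(\lambda^k).$$
The claim now follows from (8). ∎

For comparison, the truncated sampler of Awan and Rao (2023) attains $(2\gamma,\delta)$-DP with about $\log(1/\delta)/\alpha_0$ iterations, where $\alpha_0$ is a small known lower bound on all acceptance probabilities. Corollary 14 replaces $1/\alpha_0$ by $1/p_f^2$ and keeps the output exact.

### 4.3 Monotone utilities

Some utilities move in one direction at all points, as when a record is added to a sum of nonnegative losses. Call two targets *monotonically adjacent* if $f\le f'\le\lambda f$ or $f'\le f\le\lambda f'$. Under this relation, $N$ outputs cost only $N\gamma$. The accepted heights then no longer help.

**Theorem 15.** *Use monotone adjacency on $\mathscr F$.*

1. *For $a>0$, Algorithm 1 with the fixed proposal and $W=r(Y_0)$ is exact and jointly $(N+a)\gamma$-DP. Its expected runtime is (5) with $S_f(u)$ replaced by $u^{-a}$.*
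2. *For $a\ge0$, every exact black-box sampler that is jointly $(N+a)\gamma$-DP satisfies (6) with $S_f(\lambda^k)$ replaced by $\lambda^{-ak}$.*

*Hence no such sampler exists for $a=0$, and a finite expected runtime is possible if and only if $a>1$. For $a>0$, the expected runtime in part 1 is optimal on every target within the factor $1/c_N$.*

**Proof.** For part 1, exactness and the expected runtime follow as in Lemma 3 and Proposition 6. The joint density of the output and runtime is $\varphi_t(p)\prod_jf(x_j)$, where
$$\varphi_t(p)=b_t\int_{[0,1]}r(y)^N\big(1-p\,r(y)\big)^{t-N}\nu_a(dy).$$
The function $\varphi_t$ is nonincreasing. Extending the integral to $[0,\lambda]$ and substituting $y=\lambda z$ gives $\varphi_t(p/\lambda)\le\lambda^{N+a}\varphi_t(p)$.

Consider a move from $f$ to $f'$. If $f\le f'\le\lambda f$, then $\varphi_t$ does not grow, and the product grows by a factor of at most $\lambda^N$. If $f/\lambda\le f'\le f$, then the product does not grow, and $\varphi_t$ grows by a factor of at most $\lambda^{N+a}$. This proves privacy.

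For part 2, repeat the proof of Theorem 11 with $f$ in place of $f^+$. The path from $f$ to $h_i$ is now pointwise nonincreasing, so its steps are monotonically adjacent. We obtain
$$P_f\big(T>\theta N/\rho_m\big)\ge(1-\beta)\,\Lambda^{-(N+a)}(p/\rho_m)^N,$$
and the right side tends to $(1-\beta)\Lambda^{-a}$.

If $a=0$, letting $k\to\infty$ contradicts $T<\infty$. For $a>0$, sum the tail bounds as before. The series $\sum_k(\lambda^k-\lambda^{k-1})\lambda^{-ak}$ converges exactly when $a>1$. ∎

## 5. Application to exponential mechanism sampling

In this section we apply Algorithm 1 to two mechanisms. In both, privacy holds for all databases, while the runtime depends on the database at hand.

### 5.1 The gradient mechanism

Let $\xi_D:\mathbb R^d\to\mathbb R$ be a differentiable objective with $\sup_x\|\nabla\xi_D(x)-\nabla\xi_{D'}(x)\|_2\le\Delta$ for adjacent databases. The $K$-norm gradient mechanism (Reimherr and Awan, 2019), with the Euclidean norm and Lebesgue base measure, has target
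$$f_D(x)=\exp\big(-(\gamma/\Delta)\|\nabla\xi_D(x)\|_2\big).$$
The squeeze sampler of Awan and Rao (2023) for this mechanism needs a smoothness constant that is valid for every database. We use only their upper envelope.

**Proposition 16.** *Suppose that every $\xi_D$ is $\alpha$-strongly convex, with minimizer $x_D^*$. Run Algorithm 1 with $N=1$ and the envelope*
$$e_D(x)=\exp\big(-(\gamma\alpha/\Delta)\|x-x_D^*\|_2\big).$$
*Its output is exact, and its output and number of iterations are jointly $(2+a)\gamma$-DP. If the database at hand satisfies $\|\nabla\xi_D(x)\|_2\le\kappa\alpha\|x-x_D^*\|_2$ for all $x$, then*
$$\mathbb ET^*\le\frac{\kappa^{2d}}{a^{d+1}(1-a)}\quad\text{for }0<a<1,\qquad\qquad\mathbb ET^*\le\frac{a\,\kappa^d}{a-1}\quad\text{for }a>1.$$

**Proof.** Strong convexity gives $\|\nabla\xi_D(x)\|_2\ge\alpha\|x-x_D^*\|_2$, so $f_D\le e_D\le1$. The mass $c=\int e_D\,dx$ does not depend on $D$. Thus Assumption 2 holds and Theorem 4 applies.

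By scaling, $\int e_D^b\,dx=cb^{-d}$ for every $b>0$. Since $e_D^\kappa\le f_D\le e_D$, we get $p\ge\kappa^{-d}$ and
$$\mathbb E[f_D(X)^{a-1}]=\frac1{cp}\int f_D^a\,dx\le(\kappa/a)^d.$$
Proposition 6 and Corollary 7 complete the proof. ∎

The sampler does not need to know $\kappa$. The time spent computing $x_D^*$ lies outside the iteration count and must be protected separately.

### 5.2 The median

The exponential mechanism for the median can be sampled directly after sorting. We include it because it shows plainly how far the worst case can be from a typical one.

**Example 17.** Let $n$ be even and $D\in[0,1]^n$, and use the uniform proposal on $[0,1]$ with
$$g_D(x)=-\gamma\,\big|\#\{i:d_i\le x\}-n/2\big|.$$
This has sensitivity $\gamma$ when one record is replaced.

Put $\eta=e^{-\gamma n/2}$. If half the records equal 0 and half equal $\eta$, then $f_D=1$ on $[0,\eta)$ and $p\le2\eta$. So a rejection sampler with this proposal that is slowed to the worst case takes at least $e^{\gamma n/2}/2$ expected iterations on every database.

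Now take $d_i=i/(n+1)$. Then $p\ge1/(n+1)$ and
$$\int f_D^a\,dx\le\frac1{n+1}\sum_{j\in\mathbb Z}e^{-a\gamma|j|}=\frac{\coth(a\gamma/2)}{n+1}.$$
For any $0<a<1$, Corollary 7 gives
$$\mathbb ET^*\le\frac{(n+1)\coth(a\gamma/2)}{a(1-a)}.$$
Thus any fixed increase in the privacy budget reduces the expected runtime on this database from exponential to linear in $n$.

## 6. Discussion

We have characterized the expected runtime of exact black-box sampling under joint pure DP, on every target and within a factor of 9. The runtime can be released within the standard guarantee of the exponential mechanism. For one sample, any additional budget makes the mean finite, and an increase of more than one half makes it proportional to that of plain rejection sampling. The lower bounds show that neither threshold can be lowered in this model.

The model has limits. Time is counted in iterations with exact real arithmetic, so an implementation must still equalize the cost of each iteration and handle finite precision. The lower bounds use irregular targets on a nonatomic space. They do not rule out faster samplers for finite domains or for structured classes, such as concave utilities.

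Two questions remain open. We have not determined the best constant for a single sample. We also do not know the optimal pure DP sampler when a lower bound $\alpha_0$ on the acceptance probability is available. Remark 12 shows that our tail bounds persist up to times of order $1/\alpha_0$, but such a sampler may do better beyond that point.
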